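\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Stability Proof for Adaptive Pricing in Networked Energy Systems with Nonsmooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator can coordinate price-taking users by moving prices toward the marginal cost of serving their demand. Li, Wei, Motoki, Jiang, and Zhang used nonsmooth Lyapunov theory to show that this rule is strongly asymptotically stable at the social optimum when the system cost is the value of a DC optimal power flow problem. We give a short proof of their theorem that rests on one inequality for the users' regret. Applied at an earlier demand profile, the inequality shows that the social cost never rises. Applied at the optimum, it shows that the cost gap decays exponentially. We assume strictly convex, continuously differentiable disutilities, a finite convex system cost, and the existence of a social optimum, without which there is no equilibrium. Convergence holds from every price at which the users' problems are solvable.
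\end{abstract}

\section{Introduction}
The operator of a power system knows what it costs to serve a given load, but usually does not know what that load is worth to its users. Adaptive pricing works around this gap. The operator announces prices, observes the resulting demand, and moves the prices toward the marginal cost of that demand. The basic question is whether this loop settles at the social optimum.

Maheshwari et al.~\cite{Maheshwari} studied incentive updates of this kind in games, and Li, Motoki, and Zhang~\cite{LMZ} applied them to electricity with a differentiable cost of aggregate demand. Li, Wei, Motoki, Jiang, and Zhang~\cite{Source} then let the cost be the value of a DC optimal power flow (DCOPF) problem. This cost has kinks, so the update becomes a differential inclusion. Their main result~\cite[Theorem~2]{Source} is that its socially optimal equilibrium is strongly asymptotically stable.

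Their proof, the only one of this theorem that we know, differentiates the social cost as a function of the price. That requires the inverse function theorem, Clarke regularity, a chain rule for generalized gradients, a case analysis of a set-valued Lie derivative, and a nonsmooth Lyapunov theorem. It also uses positivity of the second derivatives of the disutilities, which strict convexity does not guarantee.

This paper differentiates the users' \emph{regret} instead: the extra cost they would bear at the current price by consuming a fixed profile in place of their best response. The regret is continuously differentiable, since it does not involve the system cost. The contributions are:
\begin{enumerate}
\item We prove the theorem of~\cite{Source} with none of the tools just listed. The stability argument is one use of the subgradient inequality followed by two substitutions. Beyond calculus, we quote only basic facts on convex functions and, as~\cite{Source} does, the local existence theorem for differential inclusions.
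\item For any finite convex system cost and strictly convex $C^1$ disutilities admitting a social optimum, the same proof gives convergence from every price at which demand is defined, with an exponential bound on the cost gap.
\end{enumerate}

The ingredients come from earlier work. The regret is a Bregman divergence, a standard Lyapunov function for mirror descent flows~\cite{ABB} and doubly nonlinear evolutions~\cite[Section~4.3]{Burger}. The closest work is that of Gao and Pavel. For a differentiable system cost, the price update is, up to sign, their discounted mirror descent. They prove convergence with the divergence at the equilibrium~\cite[Theorem~2]{GP21}, and its exponential decay for strongly convex regularizers~\cite[Corollary~4.10]{GP22}. Both results assume a continuous single-valued vector field. Bach~\cite[Proposition~1]{Bach} treats the nonsmooth discrete-time recursion under strong convexity, and his proof contains a discrete form of our inequality at the optimum. With an arbitrary comparison point, the inequality is an evolution variational inequality~\cite{MS,ASS}, and testing it at a point of the trajectory is a standard device of that theory. What we add is the observation that these ideas give the whole theorem of~\cite{Source} in a few lines.

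\section{Problem Formulation}

\subsection{Planner's Optimization Problem}
There are $n$ users. User $i$ consumes $x_i\in\real$ and has disutility $f_i(x_i)$. Write $x=(x_1,\dots,x_n)$ and $f(x):=\sum_i f_i(x_i)$, and let $J(x)$ be the cost of serving $x$. The planner's problem is
\begin{equation}\label{eq:plan}
\min_{x\in\real^n}\quad C(x):=f(x)+J(x).
\end{equation}

\begin{ass}[Costs]\label{ass:cost}
Each $f_i:\real\to\real$ is strictly convex and continuously differentiable, and $J:\real^n\to\real$ is convex.
\end{ass}

\begin{ass}[Attainment]\label{ass:min}
Problem~\eqref{eq:plan} has a minimizer $x^\star$.
\end{ass}

The minimizer is unique because $C$ is strictly convex. Assumption~\ref{ass:cost} includes the setting of~\cite{Source}, where each $f_i$ is also $C^2$ and $J$ is a DCOPF value function, taken to be finite on all of $\real^n$. The existence of $x^\star$ is used in~\cite{Source} too, and Remark~\ref{rem:min} explains why stating it loses nothing.

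\begin{definition}[Subdifferential]
For a convex $h:\real^n\to\real$, the set $\partial h(x)$ consists of all $g\in\real^n$ such that
\begin{equation}\label{eq:subgrad}
g^T(y-x)\le h(y)-h(x)\qquad\text{for all }y\in\real^n.
\end{equation}
\end{definition}

This set equals the generalized gradient used in~\cite{Source}; see~\cite[Proposition~2.2.7]{Clarke}. By~\eqref{eq:subgrad}, $x$ minimizes $h$ exactly when $0\in\partial h(x)$. We recall that $h$ is continuous, that $\partial h$ has nonempty compact convex values, and that $\partial h$ is upper semicontinuous and bounded on compact sets. We also use the sum rule $\partial C=\nabla f+\partial J$. All of these facts are in~\cite[Sections~10 and 23--25]{Rockafellar}.

\subsection{User's Optimization Problem}
Facing a price $p_i$, user $i$ minimizes $f_i(x_i)+p_ix_i$. Together, the users solve
\begin{equation}\label{eq:user}
\psi(p):=\min_{x\in\real^n}\ \bigl[f(x)+p^Tx\bigr].
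\end{equation}
A profile $x$ is a minimizer if and only if $p=-\nabla f(x)$. Demand is therefore defined precisely on the set of prices
\[
\cP:=-\nabla f(\real^n).
\]
In~\cite{Source} demand is taken to be defined at every price, which is the case $\cP=\real^n$. We do not need this.

\begin{lem}[Continuous demand update]\label{lem:demand}
Under Assumption~\ref{ass:cost}, $\cP$ is open, problem~\eqref{eq:user} has a unique minimizer $X(p)$ for each $p\in\cP$, and $X:\cP\to\real^n$ is a homeomorphism with inverse $-\nabla f$.
\end{lem}
\begin{proof}
Each $-f_i'$ is continuous and strictly decreasing, so it is a homeomorphism of $\real$ onto an open interval.
\end{proof}

\section{Adaptive Price Update under Nonsmoothness}
The price update of~\cite{Source} is
\begin{equation}\label{eq:update}
\dot p\in F(p):=\partial J(X(p))-p,\qquad p\in\cP.
\end{equation}
An \emph{equilibrium} is a price $p\in\cP$ with $0\in F(p)$.

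\begin{thm}[Unique and socially optimal equilibrium]\label{thm:eq}
Under Assumption~\ref{ass:cost}, the update~\eqref{eq:update} has an equilibrium if and only if Assumption~\ref{ass:min} holds. In that case the only equilibrium is $p^\star:=-\nabla f(x^\star)$, and $X(p^\star)=x^\star$.
\end{thm}
\begin{proof}
As observed in~\cite{Source}, the sum rule and the identity $\nabla f(X(p))=-p$ give
\begin{equation}\label{eq:F}
F(p)=\partial C(X(p)).
\end{equation}
So $p$ is an equilibrium exactly when $X(p)$ minimizes $C$. The claims follow because $X$ is a bijection onto $\real^n$.
\end{proof}

\begin{rem}[Role of attainment]\label{rem:min}
By Theorem~\ref{thm:eq}, Assumption~\ref{ass:min} says only that the equilibrium named in~\cite[Theorem~2]{Source} exists. Strict convexity alone does not ensure this, as $f(x)=e^x$ and $J(x)=\max\{x,0\}$ show. The assumption is automatic when $\cP=\real^n$. Indeed, for $g\in\partial J(0)$,
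\[
C(x)\ge J(0)+\sum_i\bigl[f_i(x_i)+g_ix_i\bigr].
\]
Each summand is then strictly convex and has a minimizer, so it tends to infinity with $|x_i|$. Hence $C$ attains its minimum.
\end{rem}

\section{Stability Analysis}
A (Carath\'eodory) \emph{solution} is a locally absolutely continuous curve $p:[0,T)\to\cP$, with $0<T\le\infty$, that satisfies~\eqref{eq:update} almost everywhere. It is \emph{maximal} if it has no proper extension. By Zorn's lemma, every solution extends to a maximal one. Along a solution we write $x(t):=X(p(t))$.

The equilibrium is \emph{strongly stable} if, for each $\eta>0$, all solutions starting close enough to $p^\star$ stay within distance $\eta$ of it. It is \emph{strongly asymptotically stable} if, in addition, all maximal solutions starting near $p^\star$ exist for all time and converge to it. The word ``strongly'' refers to the requirement on all solutions~\cite{Cortes}.

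Define the cost gap, and the users' regret for a profile $y\in\real^n$, by
\begin{align*}
V(p)&:=C(X(p))-C(x^\star),\\
R_y(p)&:=f(y)+p^Ty-\psi(p).
\end{align*}
Here $V$ is the Lyapunov function of~\cite{Source}; we will not differentiate it. By~\eqref{eq:user}, $R_y(p)\ge0$, with equality when $y=X(p)$. We state the main result first and prove it after two lemmas.

\begin{thm}[Asymptotic stability]\label{thm:main}
Under Assumptions~\ref{ass:cost} and~\ref{ass:min}, the equilibrium $p^\star$ of~\eqref{eq:update} is strongly asymptotically stable. Moreover, a solution starts from every point of $\cP$, and every maximal solution is defined on $[0,\infty)$ and satisfies $p(t)\to p^\star$ and $x(t)\to x^\star$. Along it, $V(p(t))$ is nonincreasing and
\begin{equation}\label{eq:rate}
V(p(t))\le\frac{R_{x^\star}(p(0))}{e^t-1}\qquad\text{for all }t>0.
\end{equation}
\end{thm}

For existence we use the set-valued form of Peano's theorem~\cite[\S7, Theorem~1]{Filippov}: if a set-valued map $G$ on an open subset of $\real^n$ is upper semicontinuous and its values are nonempty compact convex subsets of $\real^n$, then $\dot p\in G(p)$ has a local solution from every point of that subset.

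\begin{lem}[Existence of solutions]\label{lem:exist}
Under Assumption~\ref{ass:cost}, a solution of~\eqref{eq:update} starts from every point of $\cP$. A maximal solution that stays in a compact set $K\subset\cP$ has $T=\infty$.
\end{lem}
\begin{proof}
By~\eqref{eq:F}, $F$ is $\partial C$ composed with a continuous function. It is thus upper semicontinuous with nonempty compact convex values, and the quoted theorem applies. Since $F$ is bounded on $K$, a solution in $K$ is Lipschitz. If $T<\infty$, it has a limit in $K$ as $t\uparrow T$ and can be continued from there, so it is not maximal.
\end{proof}

The next lemma is the only estimate along trajectories that we need.

\begin{lem}[Regret inequality]\label{lem:regret}
Under Assumption~\ref{ass:cost}, every solution satisfies, for all $y\in\real^n$ and $0\le s<t<T$,
\begin{equation}\label{eq:key}
\int_s^t e^{\tau}\bigl[C(x(\tau))-C(y)\bigr]\,d\tau\le e^sR_y(p(s)).
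\end{equation}
\end{lem}
\begin{proof}
For $p,q\in\cP$, using each of $X(p)$ and $X(q)$ as a candidate in~\eqref{eq:user} at the other price gives
\[
X(q)^T(q-p)\le\psi(q)-\psi(p)\le X(p)^T(q-p).
\]
As $X$ is continuous, this proves the classical envelope formula $\nabla\psi=X$. Hence $R_y$ is $C^1$ with $\nabla R_y(p)=y-X(p)$, and $r(\tau):=R_y(p(\tau))$ is locally absolutely continuous.

Now $r=f(y)-f(x)+p^T(y-x)$. For almost every $\tau$ we also have $\dot r=\dot p^T(y-x)$ and $\dot p+p\in\partial J(x)$. By~\eqref{eq:subgrad},
\begin{align}
\dot r+r&=f(y)-f(x)+(\dot p+p)^T(y-x)\nonumber\\
&\le C(y)-C(x).\label{eq:diff}
\end{align}
Multiply by $e^\tau$, integrate over $[s,t]$, and use $r(t)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solutions exist by Lemma~\ref{lem:exist}. Fix any maximal one.

\emph{Step 1: The cost never rises.} Suppose that $C(x(a))<C(x(t))$ for some $a<t$. By continuity there is a last time $s\in[a,t)$ with $C(x(s))=C(x(a))$, and $C(x(\tau))>C(x(s))$ on $(s,t]$. Take $y=x(s)$ in~\eqref{eq:key}. The left side is positive and the right side is zero, a contradiction.

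\emph{Step 2: The gap decays.} Take $y=x^\star$ and $s=0$ in~\eqref{eq:key}. By Step~1 the left side is at least $(e^t-1)V(p(t))$. This proves~\eqref{eq:rate} for $0<t<T$.

\emph{Step 3: The gap controls the distance.} For $\epsilon>0$, let $m_\epsilon$ be the minimum of $C-C(x^\star)$ on the sphere of radius $\epsilon$ about $x^\star$. It is positive because $x^\star$ is the only minimizer. Outside that sphere, convexity along rays from $x^\star$ gives $C(x)-C(x^\star)\ge m_\epsilon\|x-x^\star\|/\epsilon$. Therefore
\begin{equation}\label{eq:dist}
\|x(t)-x^\star\|\le\epsilon\,\max\{1,\,V(p(t))/m_\epsilon\}.
\end{equation}

By Step~1 and~\eqref{eq:dist}, $x(t)$ stays in a closed ball. So $p(t)=-\nabla f(x(t))$ stays in a compact subset of $\cP$, and $T=\infty$ by Lemma~\ref{lem:exist}. By Step~2 and~\eqref{eq:dist}, with $\epsilon$ arbitrary, $x(t)\to x^\star$. Hence $p(t)\to p^\star$.

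Finally, given $\eta>0$, choose $\epsilon$ so that $\|x-x^\star\|\le\epsilon$ implies $\|\nabla f(x)-\nabla f(x^\star)\|<\eta$. Since $V$ is continuous and $V(p^\star)=0$, we have $V(p(0))\le m_\epsilon$ whenever $p(0)$ is close enough to $p^\star$. Step~1 and~\eqref{eq:dist} then give $\|p(t)-p^\star\|<\eta$ for all $t\ge0$, which is strong stability.
\end{proof}

\begin{rem}[Several time periods]\label{rem:multi}
Theorems~\ref{thm:eq} and~\ref{thm:main} also hold when each $x_i$ is a vector of demands over several periods, a case listed as future work in~\cite{Source}. The assumptions are the same, with each $f_i$ now defined on a Euclidean space. The proofs of the theorems use scalar demands only in Lemma~\ref{lem:demand}. In the vector case $-\nabla f$ is continuous and, by strict convexity, injective. The lemma then follows from Brouwer's invariance of domain: a continuous injection of $\real^N$ into itself is a homeomorphism onto an open set.
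\end{rem}

\section{Analytical Illustrations}
The following examples are not needed for the proof.

\emph{Quadratic disutilities.} The simulations in~\cite{Source} use $f_i(x_i)=(x_i-\bar x_i)^2$. Then $X(p)=\bar x-p/2$ and $R_{x^\star}(p)=\|p-p^\star\|^2/4$. For every finite convex $J$, the bound~\eqref{eq:rate} becomes
\[
C(x(t))-C(x^\star)\le\frac{\|p(0)-p^\star\|^2}{4(e^t-1)}.
\]
The network enters this bound only through $p^\star$.

\emph{Vanishing curvature.} Take one user with $f(x)=x^4/4-x$ and one generator with
\[
J(x)=\min\{2\xi:\xi\ge x,\ \xi\ge0\}=2\max\{x,0\}.
\]
These costs satisfy the assumptions of~\cite{Source}. We find $x^\star=0$, $p^\star=1$, $X(p)=\sqrt[3]{1-p}$, and
\[
V(p)=\tfrac14|p-1|^{4/3}+|p-1|^{1/3}.
\]
At $p^\star$, the map $X$ is not differentiable and $V$ is not locally Lipschitz, so the regularity asserted in~\cite[Lemmas~1 and~4]{Source} fails. The regret $R_{x^\star}(p)=\frac34|p-1|^{4/3}$ is still $C^1$, and Theorem~\ref{thm:main} applies.

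\emph{A restricted price range.} Keep the same $J$ and let $f(x)=e^x-x$. Then $\cP=(-\infty,1)$, $x^\star=p^\star=0$, and
\[
R_{x^\star}(p)=p+(1-p)\ln(1-p).
\]
Setting $y=x^\star$ in~\eqref{eq:diff} gives $R_{x^\star}(p(t))\le e^{-t}R_{x^\star}(p(0))$, the analogue of the decay in~\cite{GP22}. But $R_{x^\star}$ stays bounded as $p\uparrow1$, so this estimate alone does not keep every trajectory away from the boundary of $\cP$. The choice $y=x(s)$ in Step~1 does.

\section{Conclusions and Outlook}
The stability theorem of~\cite{Source} follows from one regret inequality, applied at a point of the trajectory and at the optimum. Under Assumptions~\ref{ass:cost} and~\ref{ass:min}, the argument also gives convergence on all of $\cP$ and an exponential bound on the cost gap, and it extends to several time periods.

Two restrictions of the original model remain. The system cost must be finite everywhere, so demand profiles for which the DCOPF is infeasible require a penalty or a modified update. The system cost must also be convex, which leaves general AC power flow models outside the scope of the argument.

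\end{document}
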